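# An exact solvability criterion for monotone quasi-equilibrium problems with pointwise constraints in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quasi-equilibrium problems in $L^2([0,1];\mathbb R^d)$ with the pointwise constraint $y(t)\in T(x(t))$. Here $T$ is any continuous mapping with nonempty closed convex values from a compact convex subset of $\mathbb R^d$ into itself. We prove that the problem is solvable for all strongly monotone Lipschitz operators if and only if an explicit finite-dimensional mapping associated with $T$ contains a nonexpansive multivalued mapping. For each $T$ we also find the exact threshold in a smallness condition that guarantees solvability. If $T$ is a contraction, or is nonexpansive with values having nonempty interior, the criterion means that the problem contains an ordinary equilibrium problem on a fixed convex set. Necessity follows from a converse of the Browder–Minty theorem, valid for every closed pointwise relation.

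**Keywords:** Quasi-equilibrium problem, quasi-variational inequality, pointwise constraint, monotone operator, nonexpansive multivalued mapping, variational equilibrium

## 1 Introduction

Throughout the paper, $\mathcal H=L^2([0,1];\mathbb R^d)$ and $C\subset\mathbb R^d$ is nonempty, compact and convex. The mapping $T:C\to2^C$ has nonempty closed convex values and is continuous in the Hausdorff distance. For $x\in\mathcal H$ with values in $C$, put

$$\mathcal T(x)=\{y\in\mathcal H\mid y(t)\in T(x(t))\text{ for a.e. }t\}.$$

Given a bifunction $f:\mathcal H\times\mathcal H\to\mathbb R$ vanishing on the diagonal, we consider the quasi-equilibrium problem

$$\text{(QEP)}\qquad\text{Find }p\in\mathcal T(p)\text{ with }f(p,y)\ge0\text{ for every }y\in\mathcal T(p).$$

Two special cases will be used repeatedly.

- The choice $f(x,y)=\langle F(x),y-x\rangle$, with $F:\mathcal H\to\mathcal H$, gives the quasi-variational inequality problem (QVIP), which goes back to [1].
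- A constraint set independent of $p$ gives the equilibrium problem (EP) of [2].

Constraints imposed at almost every instant are typical of time-dependent equilibrium models (see e.g. [3, 4]).

A monotone (EP) on a bounded closed convex set is solvable under very weak continuity assumptions. For variational inequalities this is a form of the Browder–Minty theorem. The theory of (QEP) requires more. Apart from order-theoretic methods, the usual additional assumptions are of three kinds.

The first is compactness, often expressed as M-continuity of the constraint mapping [5, 6]. For $\mathcal T$, M-continuity holds only when $T$ is constant (Remark 5). The second is a smallness condition, which bounds the movement of the constraint set in terms of the constants of the operator [7, 8]. The third is a structure under which solutions of an ordinary (EP) solve (QEP), as in games with shared constraints [9–11].

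Extragradient methods also require a common solution of all the problems with frozen constraint sets [12]. Thang and Le [13] weakened this requirement to a condition along the iterates, keeping M-continuity or hemicompactness. Their work concerns how far the theory of monotone (EP) extends to (QEP). It leads to a question that comes before the choice of an algorithm: *for which constraint mappings is monotonicity of the problem enough?*

The aim of this paper is to answer this question for pointwise constraints and strongly monotone Lipschitz operators. Define

$$J(z)=\{x\in C\mid x=P_{T(x)}(z)\},\qquad z\in\mathbb R^d. \tag{1}$$

Let $\Lambda(T)$ be the infimum of the Hausdorff–Lipschitz constants of the nonempty closed valued mappings on $\mathbb R^d$ contained in $2J-I$. For $\lambda\in(0,1)$, let $\mathcal F_\lambda$ be the class of operators $F:\mathcal H\to\mathcal H$ satisfying

$$\|(I-F)x-(I-F)y\|\le\lambda\|(I+F)x-(I+F)y\|\quad\forall x,y\in\mathcal H. \tag{2}$$

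The union of these classes is the class of strongly monotone Lipschitz operators. We prove the following.

- If $\lambda\Lambda(T)<1$, then (QVIP) is solvable for every $F\in\mathcal F_\lambda$. If $\lambda\Lambda(T)>1$, then it has no solution for some $F\in\mathcal F_\lambda$. Solvability for all strongly monotone Lipschitz operators is therefore equivalent to $\Lambda(T)=1$ (Theorem 12). No further assumption on $T$ is needed.
- Suppose that $T$ is a contraction, or is nonexpansive with values having nonempty interior, or has values that all contain a fixed ball. Then $\Lambda(T)=1$ holds exactly when a structure of the third kind is present. In that case pseudomonotone problems are solvable as well, under the usual convexity and continuity assumptions (Theorem 14).

The sufficiency proofs use known ideas: Minty's transformation [14], Nadler's iteration [15], Peaceman–Rachford splitting [16] and variational equilibria [9–11]. Related one-sided conditions for inclusions are studied in [17]. Our contribution is necessity. The closest earlier statements known to us are the necessity of quasiconvexity for the existence of minimizers under lower-order perturbations [18] and converse passivity theorems [19]. Neither concerns the solvability of (QEP).

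The main difficulty is that $J$ can be multivalued, and a solution is free to use different branches of $J$ at different times. We construct an operator, independent of $T$, that forces the branches used by any solution to form a Lipschitz multivalued mapping.

Section 2 contains definitions and auxiliary lemmas. Section 3 presents the algorithm, the construction and the main theorems. Section 4 applies the criterion to three examples.

## 2 Preliminaries

We write $|u|$ and $u\cdot v$ for the norm and inner product of $\mathbb R^d$, and $\|\cdot\|$ for the norms of $L^2$ and $\ell^2$. For a closed convex set $K$, the projection and the outer normal cone are denoted by $P_K$ and $N_K$. The Hausdorff distance is $d^H$, and $Fix(T)=\{x\in C\mid x\in T(x)\}$.

The *essential range* of a measurable function is the support of its distribution. It is the smallest closed set that contains the values of the function almost everywhere.

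**Definition 1** *A bifunction $f$ is called*

*(i) strongly monotone if $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$ for some $\mu>0$ and all $x,y$;*

*(ii) pseudomonotone if $f(y,x)\le0$ whenever $f(x,y)\ge0$.*

*An operator $F$ is strongly monotone if the bifunction $\langle F(x),y-x\rangle$ is.*

**Definition 2** *A nonempty closed set $G\subset\mathbb R^d\times\mathbb R^d$ is an $L$-Lipschitz graph if, for all $(z,c)\in G$ and $z'\in\mathbb R^d$, there is $c'$ such that*

$$(z',c')\in G,\qquad |c'-c|\le L|z'-z|.$$

Equivalently, the sections $G(z)=\{c\mid(z,c)\in G\}$ are nonempty and closed, and $d^H(G(z),G(z'))\le L|z-z'|$.

For a closed set $\Gamma\subset\mathbb R^d\times\mathbb R^d$, put

$$\widehat\Gamma=\{(x+u,x-u)\mid(x,u)\in\Gamma\},\qquad
\Lambda(\Gamma)=\inf\{L\mid\widehat\Gamma\text{ contains an }L\text{-Lipschitz graph}\},$$

with $\inf\emptyset=+\infty$. We shall study the inclusion

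$$(x(t),-F(x)(t))\in\Gamma\quad\text{for a.e. }t. \tag{3}$$

The relation associated with $T$ is

$$\Gamma_T=\{(x,u)\mid x\in Fix(T),\ u\in N_{T(x)}(x)\}.$$

We have $(x,u)\in\Gamma_T$ if and only if $x\in J(x+u)$. Hence $\widehat\Gamma_T$ is the graph of $2J-I$, and $\Lambda(T)=\Lambda(\Gamma_T)$.

**Lemma 3** (Cf. [14]) *An operator is strongly monotone and Lipschitz if and only if it belongs to some $\mathcal F_\lambda$. The formula*

$$U(x+F(x))=x-F(x) \tag{4}$$

*defines a bijection between $\mathcal F_\lambda$ and the $\lambda$-Lipschitz mappings $U:\mathcal H\to\mathcal H$.*

*Proof.* Put $a=(I+F)x-(I+F)y$ and $b=(I-F)x-(I-F)y$. Then

$$4\langle F(x)-F(y),x-y\rangle=\|a\|^2-\|b\|^2.$$

If $\|b\|\le\lambda\|a\|$, then $(1-\lambda)\|a\|\le2\|x-y\|\le(1+\lambda)\|a\|$ and $2\|F(x)-F(y)\|\le(1+\lambda)\|a\|$. So $F$ is strongly monotone and Lipschitz. Conversely, if $F$ has modulus $\mu$ and Lipschitz constant $\ell$, then $\|b\|^2\le(1-4\mu/(1+\ell)^2)\|a\|^2$.

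For $F\in\mathcal F_\lambda$, the mapping $I+F$ is bijective by Minty's theorem, so (4) defines a $\lambda$-Lipschitz $U$. Given such a $U$, the mapping $c\mapsto x=(c+Uc)/2$ is bijective by the contraction principle. Then $F(x)=(c-Uc)/2$ satisfies (2) and (4). □

**Lemma 4** *(i) The set $\Gamma_T$ is closed, and $J$ has nonempty values.*

*(ii) The solutions of (QVIP) are the solutions of (3) with $\Gamma=\Gamma_T$.*

*(iii) We have $\Lambda(T)\ge1$. If $\Lambda(T)$ is finite, the infimum defining it is attained.*

*Proof.* The mapping $(x,z)\mapsto P_{T(x)}(z)$ is continuous. Together with Brouwer's theorem, this gives (i). It also shows that $P_{\mathcal T(x)}$ is computed pointwise. Since (QVIP) is the equation $x=P_{\mathcal T(x)}(x-F(x))$, we obtain (ii).

The sum $z+c$ is bounded on $\widehat\Gamma_T$, so $\Lambda(T)\ge1$. For $L>\Lambda(T)$, let $G_L$ be the closure of the union of all $L$-Lipschitz graphs in $\widehat\Gamma_T$. Passing to convergent subsequences in Definition 2 shows that $G_L$ is an $L$-Lipschitz graph. Its sections are nonempty and compact, and they decrease as $L\downarrow\Lambda(T)$. Therefore $\bigcap_LG_L$ is a $\Lambda(T)$-Lipschitz graph. □

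**Remark 5** M-continuity of $\mathcal T$ includes the following requirement: if $x^k\rightharpoonup x$ and $y\in\mathcal T(x)$, then some $y^k\in\mathcal T(x^k)$ converge strongly to $y$. Let $x^k$ oscillate between $a,b\in C$ in proportions $1-s$ and $s$, and take $y$ constant. The requirement gives $T((1-s)a+sb)\subset T(b)$. Letting $s\downarrow0$, we see that $T$ must be constant.

**Lemma 6** (See e.g. [20]) *Let $\mathcal K\subset\mathcal H$ be nonempty, bounded, closed and convex. Suppose that $f$ is pseudomonotone, $f(x,x)=0$, $f(x,\cdot)$ is convex and continuous, and $f(\cdot,y)$ is upper semicontinuous on line segments. Then there is $p\in\mathcal K$ with $f(p,y)\ge0$ for all $y\in\mathcal K$.*

The last lemma provides a bounded, almost nonexpansive mapping that leaves a tail of every sequence unchanged. Keeping a tail of small norm is a familiar device in constructions of Lipschitz mappings without fixed points (see [21] for this subject).

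**Lemma 7** *For all $\varepsilon,\eta>0$ there is $\Theta:\ell^2\to\ell^2$ with the following properties.*

*(i) $\|\Theta r\|\le\eta$ for all $r$.*

*(ii) For each $r$, we have $(\Theta r)_n=r_n$ for all sufficiently large $n$.*

*(iii) For all $r,r'$ there is $e\in\ell^2$ such that $\|e\|\le\varepsilon\|r-r'\|$ and*

$$|(\Theta r)_n-(\Theta r')_n|\le|r_n-r'_n|+e_n\quad\forall n.$$

*Proof.* Choose $\kappa\in(0,1]$ with $3\kappa\le\varepsilon^2$, and let $\eta_0=\eta\exp(-1/\kappa)$. Let $\chi(t)$ equal $1$ on $[0,\eta_0]$, $\kappa\ln(\eta/t)$ on $[\eta_0,\eta]$, and $0$ for $t\ge\eta$. Define

$$t_n(r)=\Big(\sum_{i\ge n}r_i^2\Big)^{1/2},\qquad(\Theta r)_n=\chi(t_n(r))\,r_n.$$

Only the indices with $t_n(r)<\eta$ contribute to $\Theta r$, which gives (i). Since $t_n(r)\to0$, we have (ii).

Put $b_n(r)=\kappa|r_n|/t_n(r)$ if $t_n(r)\in[\eta_0,\eta]$, and $b_n(r)=0$ otherwise. The indices of the first kind form a finite interval. For all but the last of them,

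$$r_n^2/t_n^2=1-t_{n+1}^2/t_n^2\le2\ln(t_n/t_{n+1}).$$

For the last one, $r_n^2/t_n^2\le1$. Hence $\|b(r)\|^2\le\kappa^2(2/\kappa+1)\le\varepsilon^2$.

Along the segment $r(s)=r+s(r'-r)$, the function $(\Theta r(s))_n$ is Lipschitz. The absolute value of its derivative is at most $|r'_n-r_n|+b_n(r(s))\|r'-r\|$ almost everywhere. Thus (iii) holds with

$$e_n=\|r'-r\|\int_0^1b_n(r(s))\,ds,$$

by Minkowski's inequality. □

## 3 Solvability of quasi-equilibrium problems

We use the following assumptions on the bifunction.

$(A_1)$ $f(x,x)=0$, $f(x,\cdot)$ is convex and continuous on $\mathcal H$, and $f(\cdot,y)$ is upper semicontinuous on line segments.

$(A_2)$ $f$ is pseudomonotone.

$(A_3)$ $f$ is strongly monotone, and there is a Lipschitz operator $F$ on $\mathcal H$ such that $F(x)$ is a subgradient of $f(x,\cdot)$ at $x$, for every $x$.

We first treat the inclusion (3) for an arbitrary closed relation $\Gamma$. Existence comes from the following algorithm. As in Nadler's iteration [15] and in the choice of subgradients in [13], each new value of a multivalued mapping is selected close to the previous one.

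---

**Algorithm 1** A splitting algorithm for solving (3)

Take an $L$-Lipschitz graph $G\subset\widehat\Gamma$ and constant functions $z^0,c^0$ with $(z^0,c^0)\in G$.

**for** $k=0,1,2,\dots$ **do**

&emsp;Compute $x^k=(I+F)^{-1}(c^k)$ and $z^{k+1}=x^k-F(x^k)$.

&emsp;Let $c^{k+1}(t)$ be the lexicographically first point of $G(z^{k+1}(t))$ nearest to $c^k(t)$.

**end for**

---

**Lemma 8** *If $F\in\mathcal F_\lambda$ and $\lambda L<1$, then the sequence $\{x^k\}$ generated by Algorithm 1 converges strongly, at a linear rate, to a solution of (3).*

*Proof.* The set of points of $G(z)$ nearest to $c$ is nonempty and compact, and depends upper semicontinuously on $(z,c)$. Its lexicographic minimum is therefore a Borel function of $(z,c)$. Thus the iterates are measurable.

With $U$ as in (4), we have $z^{k+1}=Uc^k$. Since $c^k(t)\in G(z^k(t))$, we also have $|c^{k+1}-c^k|\le L|z^{k+1}-z^k|$ pointwise. Hence the iterates belong to $\mathcal H$, and

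$$\|c^{k+1}-c^k\|\le\lambda L\|c^k-c^{k-1}\|\quad\forall k\ge1.$$

So $c^k\to c$ and $z^k\to z=Uc$ linearly. Since $G$ is closed, $(z(t),c(t))\in G$ almost everywhere. Finally, $x^k=(c^k+z^{k+1})/2$ tends to $x=(c+z)/2$, and $-F(x)=(z-c)/2$. This is (3). □

The key to necessity is the next proposition, in which neither $T$ nor $\Gamma$ appears.

**Proposition 9** *Let $L>1$ and $\eta>0$. There is a mapping $U:\mathcal H\to\mathcal H$, with Lipschitz constant less than $1$ and with $\sup_c\|Uc\|\le\eta$, such that for every $c\in\mathcal H$ the essential range of $t\mapsto((Uc)(t),c(t))$ is an $L$-Lipschitz graph.*

The idea is as follows. The mapping $U$ adds a vector $v$ to its output on a very small set. If $c$ changes there by at least $L|v|$ on average, then $U$ can repeat the test on a larger set while remaining a contraction. We arrange infinitely many such chains of tests, all ending at sets of the same size. Bessel's inequality forces all but finitely many chains to stop. A chain stops at a set on which the output moves by about $v$ and $c$ moves by at most about $L|v|$.

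*Proof.* Up to null sets, $[0,1]$ is isomorphic as a measure space to $\Omega=[0,1)^{\mathbb N}$ with the product measure $\mathbb P$. We work on $\Omega$, with coordinates $\omega_a$ and expectation $\mathbb E$.

A *box of order $n$* is obtained by restricting each of the first $n$ coordinates to a half-open dyadic interval of length $2^{-n}$. The partitions into boxes refine as $n$ increases and generate the Borel sets.

*Step 1: indices and weights.* Put

$$q=L^{1/3},\qquad\delta=L-q^2>0,\qquad\varepsilon=(q-1)/4.$$

Enumerate all triples $(A_m,v_m,c_m)$, $m\ge1$, where $A_m$ is a box, $v_m\in\mathbb Q^d\setminus\{0\}$ and $c_m\in\mathbb Q^d$. Let $n_m$ be the order of $A_m$, and let $\sigma_m=|v_m|\sqrt{\mathbb P(A_m)}$.

Choose pairwise disjoint infinite sets $I_m\subset\{n_m+1,n_m+2,\dots\}$. Divide $I_m$ into consecutive blocks $I_{m,1},I_{m,2},\dots$, where $I_{m,j}$ has $j+1$ elements.

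We define $\eta_m>0$ and weights $\beta_a\in(0,1)$, $a\in I_m$, by induction on $m$. First choose $\eta_m$ so that

$$\eta_m\le2^{-m}\min\{\eta,\varepsilon\delta\sigma_m\}, \tag{5}$$

$$\eta_m\le2^{-m}\sqrt{\beta_a}\quad\text{for all }a\in I_1\cup\dots\cup I_{m-1}\text{ with }a\le n_m. \tag{6}$$

These are finitely many conditions. Next choose $\pi_m\in(0,1)$ with

$$\sigma_m^2\pi_m\sum_{j\ge1}q^{-2j}\le\eta_m^2. \tag{7}$$

Give the elements of $I_{m,j}$, in increasing order, the weights $\pi_mq^{-2j},\pi_mq^{-2j+2},\dots,\pi_m$.

For $a\in I_m$ define

$$E_a=\{\omega_a<\beta_a\},\qquad
\varphi_a=\frac{(\mathbf 1_{E_a}-\beta_a)\mathbf 1_{A_m}}{\sqrt{\beta_a\mathbb P(A_m)}},\qquad
\theta_a=\sigma_m\sqrt{\beta_a}.$$

The function $\varphi_a$ depends only on $\omega_1,\dots,\omega_a$, and it has mean zero in $\omega_a$. So the whole family $\{\varphi_a\mid a\in\bigcup_mI_m\}$ is orthogonal. Moreover, $\|\varphi_a\|\le1$.

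If $a$ is not the first element of its block, let $a^-$ be the preceding element. Then $\theta_a=q\theta_{a^-}$.

*Step 2: definition of $U$.* For $c\in\mathcal H$ and $a\in I_m$, put

$$r_a(c)=\mathbb E\big[\varphi_a\,|c-c_m|\big].$$

By Bessel's inequality, $c\mapsto(r_a(c))_{a\in I_m}$ is a nonexpansive mapping into $\ell^2(I_m)$. Apply Lemma 7 on $\ell^2(I_m)$ with parameters $2^{-m}\varepsilon$ and $\eta_m$. Denote the image of $(r_a(c))_{a\in I_m}$ by $(w_a(c))_{a\in I_m}$. Set

$$s_a(c)=\begin{cases}\theta_a&\text{if $a$ is first in its block},\\[2pt]
\min\{\theta_a,\ q^{-1}(w_{a^-}(c)-\delta\theta_{a^-})^+\}&\text{otherwise},\end{cases} \tag{8}$$

and

$$U_mc=\frac{v_m}{|v_m|}\sum_{a\in I_m}s_a(c)\varphi_a,\qquad Uc=\sum_{m\ge1}U_mc.$$

By (7) and Lemma 7(i),

$$\|U_mc\|^2\le\sum_{a\in I_m}s_a(c)^2\le2\eta_m^2. \tag{9}$$

Orthogonality and (5) show that $U$ is well defined and that $\|Uc\|\le\eta$.

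*Step 3: $U$ is a contraction.* Fix $c,c'\in\mathcal H$, and let $g=|c-c'|$ pointwise. Put

$$\Sigma=\{a\mid\max\{w_a(c),w_a(c')\}>\delta\theta_a\}.$$

Lemma 7(i) gives $\delta^2\sigma_m^2\sum_{a\in\Sigma\cap I_m}\beta_a\le2\eta_m^2$. Therefore, by (5),

$$\sum_{a\in\Sigma}\beta_a\le\varepsilon^2. \tag{10}$$

We have $|\mathbf 1_{E_a}-\beta_a|\le(\mathbf 1_{E_a}-\beta_a)+2\beta_a$ and $\mathbb E[\mathbf 1_{A_m}g]\le\sqrt{\mathbb P(A_m)}\|g\|$. It follows that

$$|r_a(c)-r_a(c')|\le\mathbb E[|\varphi_a|g]\le|\mathbb E[\varphi_ag]|+2\sqrt{\beta_a}\,\|g\|.$$

The function $g$ is the same for all $m$. So Bessel's inequality for the whole family, together with (10), yields

$$\Big(\sum_{a\in\Sigma}|r_a(c)-r_a(c')|^2\Big)^{1/2}\le(1+2\varepsilon)\|g\|.$$

The errors from Lemma 7(iii) have norm at most $2^{-m}\varepsilon\|g\|$ on $I_m$, and hence at most $\varepsilon\|g\|$ in total. In (8), we have $s_a(c)=s_a(c')$ unless $a^-$ exists and belongs to $\Sigma$. Consequently,

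$$\|Uc-Uc'\|\le\frac1q\Big(\sum_{a\in\Sigma}|w_a(c)-w_a(c')|^2\Big)^{1/2}\le\frac{1+3\varepsilon}{q}\|c-c'\|.$$

The last constant is less than $1$.

*Step 4: every late chain stops.* Fix $c$ and $m$. We claim that, for all large $j$, some $a=a_j\in I_{m,j}$ satisfies

$$s_a(c)=\theta_a,\qquad r_a(c)<L\theta_a. \tag{11}$$

For large $j$, Lemma 7(ii) gives $w_a(c)=r_a(c)$ throughout $I_{m,j}$. At the last element of each block, $\theta_a=\sigma_m\sqrt{\pi_m}$ does not depend on $j$, whereas $r_a(c)\to0$. So the inequality in (11) holds there for large $j$.

Let $a_j$ be the first element of $I_{m,j}$ at which this inequality holds. If it begins the block, the equality in (11) holds by definition. Otherwise $w_{a^-}(c)\ge L\theta_{a^-}$, and

$$q^{-1}(w_{a^-}(c)-\delta\theta_{a^-})\ge q\theta_{a^-}=\theta_a.$$

This proves the claim. By (9) and (11), we also have $\beta_{a_j}\to0$.

*Step 5: the essential range.* Fix $c$, put $z=Uc$, and let $G$ be the essential range of $(z,c)$. It is nonempty and closed. Take $(\bar z,\bar c)\in G$, $v\in\mathbb R^d$ and $\tau\in(0,1)$.

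The inequality $|z-\bar z|+|c-\bar c|<\tau$ holds on a set of positive measure. By the martingale convergence theorem, there is a box $A$ with

$$\mathbb E\big[|z-\bar z|+|c-\bar c|\ \big|\ A\big]<\tau. \tag{12}$$

Choose $m$ such that $A_m=A$, $|v_m-v|<\tau$ and $|c_m-\bar c|<\tau$. Let $a=a_j$ be as in Step 4, and put $B=A\cap E_a$. Then $\mathbb P(B)=\beta_a\mathbb P(A)$, and

$$r_a(c)=\sqrt{\mathbb P(B)}\,\Big(\mathbb E\big[|c-c_m|\ \big|\ B\big]-\mathbb E\big[|c-c_m|\ \big|\ A\big]\Big),\qquad\theta_a=\sqrt{\mathbb P(B)}\,|v_m|.$$

From (11) and (12) we obtain

$$\mathbb E\big[|c-\bar c|\ \big|\ B\big]\le L|v|+(L+3)\tau. \tag{13}$$

We next estimate $z$ on $B$. Since $s_a(c)=\theta_a$, we can write

$$z=z'+(\mathbf 1_{E_a}-\beta_a)\mathbf 1_Av_m+z'',\qquad z''=\sum_{k:\,n_k\ge a}U_kc. \tag{14}$$

Here $z'$ consists of the terms with indices $b\in I_k\setminus\{a\}$ for which $n_k<a$. None of these terms involves $\omega_a$.

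Let $k(a)$ be the least $k$ with $n_k\ge a$. Then $k(a)\to\infty$ as $j\to\infty$. Once $k(a)>m$, (6) and (9) give $\|z''\|\le2^{2-k(a)}\sqrt{\beta_a}$. By the Cauchy–Schwarz inequality, the averages of $|z''|$ over $A$ and over $B$ tend to zero as $j\to\infty$.

Neither $z'$ nor $A$ involves $\omega_a$. Hence, by (12) and (14),

$$\mathbb E\big[|z'-\bar z|\ \big|\ B\big]=\mathbb E\big[|z'-\bar z|\ \big|\ A\big]\le\tau+2\beta_a|v_m|+o(1).$$

On $B$ we have $z=z'+(1-\beta_a)v_m+z''$. Since $\beta_a\to0$, for large $j$ it follows that

$$\mathbb E\big[|z-\bar z-v|\ \big|\ B\big]\le3\tau. \tag{15}$$

Add $\tau^{-1/2}$ times (15) to (13). Since $(z,c)\in G$ almost everywhere, some $(z_\tau,c_\tau)\in G$ satisfies

$$|c_\tau-\bar c|+\tau^{-1/2}|z_\tau-\bar z-v|\le L|v|+(L+6)\sqrt\tau.$$

As $\tau\to0$, we have $z_\tau\to\bar z+v$, and $c_\tau$ stays bounded. Any cluster point $c^*$ of $c_\tau$ satisfies $(\bar z+v,c^*)\in G$ and $|c^*-\bar c|\le L|v|$. Thus $G$ is an $L$-Lipschitz graph. □

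We can now prove the converse of the Browder–Minty theorem.

**Theorem 10** *Let $\Gamma\subset\mathbb R^d\times\mathbb R^d$ be closed, and let $\lambda\in(0,1)$.*

*(i) If $\lambda\Lambda(\Gamma)<1$, then (3) has a solution for every $F\in\mathcal F_\lambda$.*

*(ii) If $\lambda\Lambda(\Gamma)>1$, then for every $\eta>0$ there is $F\in\mathcal F_\lambda$, with $\sup_x\|F(x)-x\|\le\eta$, for which (3) has no solution.*

*In particular, (3) is solvable for every strongly monotone Lipschitz operator if and only if $\Lambda(\Gamma)\le1$.*

*Proof.* Part (i) follows from Lemma 8.

For (ii), choose $L$ with $1<L<\lambda\Lambda(\Gamma)$, and let $U$ be given by Proposition 9. Let $F\in\mathcal F_\lambda$ correspond to $\lambda U$ in Lemma 3. By (4), $\|F(x)-x\|\le\eta$ for all $x$.

Suppose that $x$ solves (3), and put $c=x+F(x)$. Then $\lambda Uc=x-F(x)$, so $(\lambda Uc,c)$ takes its values in $\widehat\Gamma$ almost everywhere. Since $\widehat\Gamma$ is closed, it contains the essential range of $(\lambda Uc,c)$. By Proposition 9, this range is an $(L/\lambda)$-Lipschitz graph. This contradicts $L/\lambda<\Lambda(\Gamma)$.

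The final assertion follows from Lemma 3. □

**Remark 11** Let $b:\mathbb R^d\to\mathbb R^d$ be Lipschitz. Then $F(x)+b\circ x=0$ is solvable for every strongly monotone Lipschitz $F$ if and only if $b$ is monotone. Indeed, after scaling the equation we may assume that $b$ has Lipschitz constant less than $1$. If $\Gamma$ is the graph of $b$, then $\widehat\Gamma$ is the graph of the single-valued mapping $(I-b)(I+b)^{-1}$. This mapping is nonexpansive exactly when $b$ is monotone.

Our main result on (QEP) needs only the standing assumptions on $T$.

**Theorem 12** *The following statements are equivalent.*

*(i) (QEP) has a solution for every $f$ satisfying $(A_1)$ and $(A_3)$.*

*(ii) (QVIP) has a solution for every strongly monotone Lipschitz operator.*

*(iii) $\Lambda(T)=1$; that is, $2J-I$ contains a nonexpansive multivalued mapping on $\mathbb R^d$ with nonempty compact values.*

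*Moreover, (QVIP) is solvable for every $F\in\mathcal F_\lambda$ if $\lambda\Lambda(T)<1$, and has no solution for some $F\in\mathcal F_\lambda$ if $\lambda\Lambda(T)>1$.*

*Proof.* The last assertion and the equivalence of (ii) and (iii) follow from Lemma 4 and Theorem 10. Statement (ii) is a special case of (i).

Conversely, under $(A_1)$ and $(A_3)$ we have $\langle F(x),y-x\rangle\le f(x,y)$. Thus $F$ is strongly monotone, and every solution of (QVIP) solves (QEP). So (ii) implies (i). □

We now give the criterion a geometric form for the usual classes of constraint mappings.

**Definition 13** *A variational core of $T$ is a nonempty compact convex set $K\subset Fix(T)$ such that $N_K(p)\subset N_{T(p)}(p)$ for all $p\in K$.*

For a nonempty compact convex set $K$, this is equivalent to $P_K(z)\in J(z)$ for all $z$. The joint feasible set of a game with shared convex constraints is the standard example [11].

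**Theorem 14** *Assume that one of the following conditions holds.*

*(a) $d^H(T(x),T(y))<|x-y|$ for all distinct $x,y\in C$.*

*(b) $d^H(T(x),T(y))\le|x-y|$ for all $x,y\in C$, and every value of $T$ has nonempty interior.*

*(c) $\bigcap_{x\in C}T(x)$ has nonempty interior.*

*Then statements (i)–(iii) of Theorem 12 are also equivalent to each of the following.*

*(iv) $T$ has a variational core.*

*(v) (QEP) has a solution for every $f$ satisfying $(A_1)$ and $(A_2)$.*

*In case (a), the only possible core is $Fix(T)$. The implication from (iv) to (v) holds without (a)–(c).*

*Proof.* Clearly (v) implies (i).

Suppose that $K$ is a core, and let $\mathcal K$ be the set of functions in $\mathcal H$ with values in $K$. By Lemma 6, (EP) on $\mathcal K$ has a solution $p$. We have $p\in\mathcal T(p)$.

Take $y\in\mathcal T(p)$. By Definition 13, $y(t)-p(t)$ lies in the polar of $N_K(p(t))$, which is the tangent cone of $K$ at $p(t)$. Put $y_s=P_{\mathcal K}(p+s(y-p))$ for $s\in(0,1]$. Dominated convergence gives $(y_s-p)/s\to y-p$ as $s\downarrow0$. By convexity,

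$$0\le f(p,y_s)\le s\,f\big(p,\,p+(y_s-p)/s\big).$$

Dividing by $s$ and using continuity, we get $f(p,y)\ge0$. Thus (iv) implies (v).

It remains to show that (iii) implies (iv). Let $\Gamma\subset\Gamma_T$ be such that $\widehat\Gamma$ is a $1$-Lipschitz graph. This means that for all $(x,u)\in\Gamma$ and $z'\in\mathbb R^d$ there is $(x',u')\in\Gamma$ with

$$x'+u'=z',\qquad(u'-u)\cdot(x'-x)\ge0. \tag{16}$$

Define the closed convex set

$$K=\{p\in\mathbb R^d\mid u\cdot(p-x)\le0\ \ \forall(x,u)\in\Gamma\}.$$

We claim that

$$p\in K\iff\text{every }(x,u)\in\Gamma\text{ with }x+u=p\text{ has }u=0. \tag{17}$$

If $p\in K$ and $x+u=p$, then $|u|^2=u\cdot(p-x)\le0$. Conversely, suppose that the right side holds. For any $(x,u)\in\Gamma$, apply (16) with $z'=p$. Then $(x',u')=(p,0)$, so $u\cdot(p-x)\le0$. This proves (17).

It follows from (16) and (17) that $(p,0)\in\Gamma$ for each $p\in K$. Hence $K\subset Fix(T)$. It also follows from (17) that $K$ contains every $p$ with $J(p)=\{p\}$.

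*Case (a).* Let $p\in Fix(T)$ and $x\in J(p)$. Then

$$|p-x|=d(p,T(x))\le d^H(T(p),T(x)),$$

which forces $x=p$. Therefore $K=Fix(T)$, and this set is nonempty by Lemma 4(i). Every $(x,u)\in\Gamma$ now satisfies $x\in K$ and $u\in N_K(x)$, so $x=P_K(x+u)$. Since $x+u$ ranges over $\mathbb R^d$, the set $K$ is a core.

If $K'$ is any core and $p\in Fix(T)$, then $P_{K'}(p)\in J(p)=\{p\}$. Thus $K'=Fix(T)$.

*Cases (b) and (c).* We first show that $K$ has nonempty interior. In case (c), $J(p)=\{p\}$ for all $p\in\bigcap_xT(x)$, so this is immediate.

In case (b), the centroid of $T(x)$ is an interior point of $T(x)$ and depends continuously on $x$. By Brouwer's theorem, there are $p_0\in C$ and $\rho>0$ such that $T(p_0)$ contains the closed ball with center $p_0$ and radius $\rho$. Suppose that $|p-p_0|\le\rho/3$ and $x\in J(p)\setminus\{p\}$. Put $e=(p-x)/|p-x|\in N_{T(x)}(x)$. There is $y\in T(x)$ with $|y-p_0-\rho e|\le|x-p_0|$, and hence

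$$0\ge e\cdot(y-x)\ge e\cdot(p_0-x)+\rho-|x-p_0|\ge\rho/3.$$

This is impossible. So $J(p)=\{p\}$ near $p_0$, and $K$ has nonempty interior.

Now let $p$ be a boundary point of $K$, and take $z_k\notin K$ with $z_k\to p$. By (17), there are $(x_k,u_k)\in\Gamma$ with $x_k+u_k=z_k$ and $u_k\ne0$. From $u_k\cdot(p-x_k)\le0$ we get $|u_k|\le|z_k-p|$, so $x_k\to p$.

Let $n$ be a cluster point of $u_k/|u_k|$. The definition of $K$ gives $n\in N_K(p)$. Since $\Gamma_T$ is closed and its sections are cones, we also have $n\in N_{T(p)}(p)$. Thus $N_K(p)\subset N_{T(p)}(p)$ whenever $K$ has a unique unit normal at $p$.

At any boundary point $p$ of a convex body, the normal cone is generated, as a convex cone, by limits of unique unit normals at boundary points tending to $p$. This is [22, Theorem 25.6] applied to the gauge of the body about an interior point. Since $\Gamma_T$ is closed and $N_{T(p)}(p)$ is a convex cone, the inclusion holds at every boundary point. At interior points it is trivial. Hence $K$ is a core. □

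**Remark 15** The results have the following limits.

(i) We make no claim when $\lambda\Lambda(T)=1$ with $\lambda<1$.

(ii) Outside cases (a)–(c), we do not know whether $\Lambda(T)=1$ implies the existence of a core.

(iii) Algorithm 1 needs a Lipschitz graph as input. One can use the graph of $2P_K-I$ when a core is known, or that of $2J-I$ when $J$ is Lipschitz.

(iv) The operators constructed in Theorem 10 are nonlinear and nonlocal in $t$. We do not characterize solvability within smaller classes, such as affine or potential operators.

## 4 Examples

### 4.1 Example 1

Let $C=[-1,1]^2$ and $T(x)=[-1,1]\times\{\alpha x_1\}$, where $0<\alpha<1$. Write $P$ for the projection onto $[-1,1]$. Then $J(z)=\{(Pz_1,\alpha Pz_1)\}$. Almost everywhere, the derivative of $2J-I$ is either $-I$ or

$$\begin{bmatrix}1&0\\2\alpha&-1\end{bmatrix}.$$

Hence $\Lambda(T)=\sqrt{1+\alpha^2}+\alpha$. The threshold in Theorem 12 is $\lambda=\sqrt{1+\alpha^2}-\alpha$.

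For this $T$, a problem without solutions can be written down with an affine operator, by adapting Alspach's mapping [23]. Let $(Vh)(t)=h(2t\bmod1)$. Let $r=1$ on $[0,1/2)$ and $r=-1$ on $[1/2,1]$. Put

$$F(x)=\Big(x_1+\frac2\alpha Vx_2-r,\ \ x_2-\frac2\alpha V^*x_1\Big).$$

The linear part is the identity plus a bounded skew operator, so $F$ is Lipschitz and strongly monotone. A solution of (QVIP) would satisfy $x_2=\alpha x_1$ and $x_1=P(r-2Vx_1)$. That is, for almost every $s$,

$$x_1(s/2)=P(1-2x_1(s)),\qquad x_1((s+1)/2)=P(-1-2x_1(s)).$$

The first value lies in $(-1,1)$ only if $0<x_1(s)<1$, and the second only if $-1<x_1(s)<0$. So the measure $\nu$ of $\{|x_1|<1\}$ satisfies $\nu\le\nu/2$. Thus $|x_1|=1$ almost everywhere, and the equations become $x_1=-Vx_1$.

It follows that $x_1$ is invariant under the ergodic mapping $t\mapsto4t\bmod1$, and is therefore constant. Then $x_1=-Vx_1$ gives $x_1=0$, a contradiction.

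### 4.2 Example 2

Consider two players, each of whom reduces the capacity available to the other:

$$C=[0,1]^2,\qquad T(x)=[0,1-\alpha x_2]\times[0,1-\alpha x_1],\qquad0\le\alpha\le1.$$

For $\alpha=0$, the square $C$ is a core. For $\alpha=1$, the constraint is shared, and the triangle $\{x\in C\mid x_1+x_2\le1\}$ is a core.

For $0<\alpha<1$, the mapping $T$ is a contraction. Take $p$ with $p_1+\alpha p_2=1$ and $0<p_2<1-\alpha p_1$. The normal cone of $Fix(T)$ at $p$ is generated by $(1,\alpha)$, whereas $N_{T(p)}(p)$ is generated by $(1,0)$. By Theorem 14, there is no core.

Consequently, (QVIP) is solvable for every strongly monotone Lipschitz operator if and only if $\alpha\in\{0,1\}$. An arbitrarily weak unshared coupling destroys this property.

### 4.3 Example 3

Let $M$ be a $d\times d$ matrix with $\|M\|<1$, and let $C$ be the closed ball of radius $(1-\|M\|)^{-1}$ about the origin. Let $T(x)$ be the closed unit ball centered at $Mx$. This is a moving set of the type treated in [8].

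We have $Fix(T)=\{p\mid|(I-M)p|\le1\}$. At a boundary point $p$, put $w=(I-M)p$. The normal cone of $T(p)$ at $p$ is generated by $w$, and that of $Fix(T)$ by $(I-M)^tw$. These cones agree for every unit vector $w$ exactly when $M$ is a multiple of the identity.

By Theorem 14, these are the only matrices with $\|M\|<1$ for which (QVIP) is solvable for all strongly monotone Lipschitz operators. For every other such $M$, some restriction linking the operator to the constraint is necessary.
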